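# Local and Remote Controllers with State-Dependent Uplink Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ dynamically decoupled linear plants with independent disturbances and a joint quadratic cost. Each plant has a local controller that reports its state to a common remote controller over a lossy uplink, and the downlinks are perfect. Asghari, Ouyang and Nayyar found optimal strategies for losses that are independent of the states. We ask what can be guaranteed when their loss probabilities are only upper bounds and the losses may depend causally on the states in an unknown way. For one plant, these more reliable links do no harm. For $N$ plants, they can multiply the known strategies' excess over the centralized cost by a factor of order $N$.

We show that the best factor that can be guaranteed across all finite-horizon problems is of order $\sqrt N$. It is attained by keeping the known gains and estimating each state from the *oldest* packet in a sliding window. If the strategies must also stay within a fixed positive tolerance of the known ones on state-independent links, the best factor is of order $\sqrt{N\log N}$, while linear strategies cannot improve on order $N$. For identical time-invariant Gaussian plants with a penalty on the sum of the states, we also find the order of growth of the minimax average cost.

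## I. Introduction

Wireless networks allow one base station to coordinate many vehicles or robots, each of which also has a controller of its own. The weak point of such a system is often the uplink, where packets are lost. Asghari, Ouyang and Nayyar [1] solved the finite-horizon linear-quadratic problem for this architecture. Their controllers estimate each state from the newest delivered packet and apply gains given by coupled Riccati recursions. The infinite-horizon problem and its critical loss probabilities were treated in [2], and other derivations appear in [3], [4]. For the single-controller theory, see [5].

The solutions in [1]–[4] assume that losses are independent of the states. A designer, however, may know only a bound on the loss probability, whose actual value varies with the position or attitude of a vehicle. This raises a basic question: *is the optimal cost of [1] still guaranteed when every link is at least as reliable as assumed?* With several plants the answer is no. State-dependent losses bias the estimation errors, and the biases of different plants can add up. We determine how much of this damage a better design can prevent.

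State-dependent transmission with a known law has been studied in scheduling [6] and filtering [7]. In attack models [8], [9], an opponent acts to cause losses. Our links can only remove losses, so they resemble the monotone adversaries of semirandom graph models [10], which are known to be able to make inference harder [11].

The closest earlier work is in statistics. Meng [12] showed that the error due to value-dependent recording, relative to random sampling, grows with the population size. That is the mechanism behind our factor $N$. Ma et al. [13] obtained minimax rates for estimating a population mean under "realisable contamination", a static analogue of our link model. In our problem the distributions are known, the target is the realized state, and the links act repeatedly inside a feedback loop.

Several of our tools also come from statistics. Clipping one estimate toward another follows the limited translation idea of Efron and Morris [14]. Our trade-off lower bound is a constrained risk argument in the style of Brown and Low [15]. The term "premium" is Anscombe's [16].

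### Contributions of the Paper

We measure cost by its excess over the optimal centralized cost, and compare it with the optimal excess in [1]. The first three results concern the finite-horizon model of [1], with independent disturbances that have finite second moments.

1. The strategies of [1] remain minimax optimal for one plant, and for any number of plants if the links are state-independent. In general they can lose a factor of order $N$, and no more.

2. We construct linear strategies that lose at most a factor $4\sqrt N+2$. This bound does not depend on the horizon, the dimensions, the system matrices or the noise laws. On some problems every strategy, linear or not, loses at least $\sqrt N/33$.

3. We determine, up to absolute constants and in the worst case over problems, the whole trade-off between this factor and the premium paid on state-independent links. Three points on it are shown below.

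| Allowed premium | Best factor, linear strategies | Best factor, all strategies |
|---|---|---|
| zero | $N$ | $N$ |
| fixed and positive | $N$ | $\sqrt{N\log N}$ |
| unrestricted | $\sqrt N$ | $\sqrt N$ |

4. We consider $N$ copies of a fixed stabilizable Gaussian plant, with a penalty on the sum of the states and a loss bound $p\in(0,1)$ below the critical value of [2]. We find the order of the minimax average cost per plant. If the largest mode that the local controller cannot reach has modulus $\rho>1$, the polynomial growth exponent is $\log\rho/\log(1/p)$.

### A. Notation

Subscripts denote time and superscripts denote plants or controllers. A symbol without a superscript stacks all components. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $x_+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Logarithms are natural.

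### B. Organization

Section II formulates the problem. Section III reduces the analysis of a family of strategies to an estimation problem and examines the strategies of [1]. Section IV contains the new strategies and the matching lower bounds. Sections V and VI give a discussion and conclusions. The proofs are in the Appendices.

## II. System Model and Problem Formulation

There are $N$ plants, local controllers $C^1,\dots,C^N$, and a remote controller $C^0$. Plant $n$ obeys

$$X^n_{t+1}=A^{nn}X^n_t+B^{nn}U^n_t+B^{n0}U^0_t+W^n_t,\qquad t=0,\dots,T,$$

which we stack as $X_{t+1}=AX_t+BU_t+W_t$. The vectors $X_0^n$ and $W_t^n$ are mutually independent with finite second moments, and $\mathbb EW^n_t=0$. We call

$$\xi^n_0=X^n_0-\mathbb EX^n_0,\qquad \xi^n_t=W^n_{t-1}\quad(t\ge1)$$

the disturbances.

*Communication model:* The remote controller receives $Z^n_t=X^n_t$ if $\Gamma^n_t=1$, and $Z^n_t=\emptyset$ if $\Gamma^n_t=0$. Let $\omega$ denote the network's own randomness, which is independent of the disturbances. It determines independent binary variables $\bar\Gamma^n_t$ with $\mathbb P(\bar\Gamma^n_t=0)=p^n$, and it may contain further random variables. Put $\mathcal F_{-1}=\sigma(\omega)$ and $\mathcal F_t=\sigma(\omega,\xi_0,\dots,\xi_t)$.

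A link process $\Gamma$ is **admissible** if, for all $n$ and $t$,

$$\Gamma^n_t\ge\bar\Gamma^n_t\qquad\text{and}\qquad \Gamma^n_t\text{ is }\mathcal F_t\text{-measurable}.$$

It is **blind** if, in addition, it is a function of $\omega$ alone. We denote these classes by $\mathcal A$ and $\mathcal B$. The model of [1] is $\Gamma=\bar\Gamma$. The controllers observe $\Gamma$ but not $\bar\Gamma$, and they are not told which admissible process is in force.

**Remark 1.** Fix the strategies, and suppose that packet $(n,t)$ is lost when an independent uniform variable $\Upsilon^n_t$ falls below some function of the current and past states that is at most $p^n$. This process is admissible, with $\bar\Gamma^n_t=\mathbf 1\{\Upsilon^n_t\ge p^n\}$.

*Information structure and cost:* As in [1], the action $U^n_t$ is a Borel function of $H^n_t$, where

$$H^0_t=\{Z_{0:t},U^0_{0:t-1}\},\qquad H^n_t=H^0_t\cup\{X^n_{0:t},U^n_{0:t-1}\}\quad(n\ge1).$$

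A strategy profile $g$ is **linear** if, for each fixed link history, every action is an affine function of the other data available to its controller. The cost of $g$ on the links $\Gamma$ is

$$J(g,\Gamma)=\mathbb E\sum_{t=0}^Tc_t(X_t,U_t),\qquad c_t(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^{\!\top}R_t\begin{bmatrix}x\\u\end{bmatrix}.$$

Here $R_t$ is positive semidefinite and its control block $R_t^{UU}$ is positive definite.

*Problem formulation:* Let $J^c$ be the optimal cost of a centralized controller that observes all states, and let $\mathcal E(g,\Gamma)=J(g,\Gamma)-J^c$. Let $g^*$ be the profile of [1], recalled in Section III, and put $\mathcal E^*=\mathcal E(g^*,\bar\Gamma)$. An *instance* is a choice of horizon, matrices, distributions and numbers $p^n\in[0,1]$ with $\mathcal E^*>0$. Define

$$\beta(g)=\sup_{\Gamma\in\mathcal A}\frac{\mathcal E(g,\Gamma)}{\mathcal E^*},\qquad 
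\alpha(g)=\sup_{\Gamma\in\mathcal B}\frac{J(g,\Gamma)-J(g^*,\Gamma)}{\mathcal E^*}.$$

The **factor** $\beta(g)$ is the guarantee that $g$ offers on admissible links. The **premium** $\alpha(g)$ is the most that is lost by replacing $g^*$ with $g$ when the links turn out to be blind. Note that $\alpha(g)\le\beta(g)$.

**Problem 1.** For $\eta\in[0,\infty]$, determine

$$\beta_N(\eta)=\sup_{\text{instances with }N\text{ plants}}\ \inf\{\beta(g):\alpha(g)\le\eta\},$$

and the corresponding quantity $\beta_N^{\rm lin}(\eta)$ for linear $g$.

## III. Reduction to an Estimation Problem

### A. Strategies with fixed gains

Starting from $P_{T+1}=0$ and $\tilde P^n_{T+1}=0$, define

$$x^\top P_tx=\min_u\big\{c_t(x,u)+(Ax+Bu)^\top P_{t+1}(Ax+Bu)\big\},$$

$$x^\top\tilde P^n_tx=\min_u\big\{c^n_t(x,u)+(A^{nn}x+B^{nn}u)^\top\big((1-p^n)P^{nn}_{t+1}+p^n\tilde P^n_{t+1}\big)(A^{nn}x+B^{nn}u)\big\}.$$

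Here $P^{nn}_t$ is the $n$th diagonal block of $P_t$, and $c^n_t$ is $c_t$ with all arguments other than $X^n,U^n$ set to zero. Write the minimizers as $u=K_tx$ and $u=\tilde K^n_tx$.

Given estimates $\hat X^n_t$ that are functions of $H^0_t$, consider the actions

$$U_t=K_t\hat X_t+\sum_{n=1}^N\iota^n\tilde K^n_t(X^n_t-\hat X^n_t),\tag{1}$$

where $\iota^n$ places a vector in the block belonging to $C^n$. Under (1),

$$X^n_{t+1}=F^n_tX^n_t+\mu^n_t+\xi^n_{t+1},\qquad F^n_t=A^{nn}+B^{nn}\tilde K^n_t,$$

where $\mu^n_t=B^{nn}(U^n_t-\tilde K^n_tX^n_t)+B^{n0}U^0_t$ is a function of $H^0_t$.

A packet delivered at time $\tau$ therefore gives predictions that all controllers can compute:

$$X^n_{\tau|\tau}=X^n_\tau,\qquad X^n_{s+1|\tau}=F^n_sX^n_{s|\tau}+\mu^n_s.$$

By convention, $-1$ is a delivery time for every plant, with $X^n_{0|-1}=\mathbb EX^n_0$. Whatever gains and estimates are used in (1),

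$$X^n_t-X^n_{t|\tau}=\sum_{s=\tau+1}^t\Phi^n_{t,s}\xi^n_s,\qquad \Phi^n_{t,s}=F^n_{t-1}\cdots F^n_s,\quad \Phi^n_{t,t}=I.\tag{2}$$

**Lemma 1.** Let $\Delta_t=R^{UU}_t+B^\top P_{t+1}B$ and $M^n_t=\Delta_t^{1/2}(\iota^n\tilde K^n_t-K_t^{\bullet n})$, where $K_t^{\bullet n}$ is the $n$th block column of $K_t$. If $\Gamma$ is admissible and $g$ has the form (1) with square-integrable estimation errors, then

$$\mathcal E(g,\Gamma)=\sum_{t=0}^T\mathbb E\Big\|\sum_{n=1}^NM^n_t(X^n_t-\hat X^n_t)\Big\|^2.\tag{3}$$

*Proof.* See Appendix B. ∎

### B. Using the newest packet

Let $\ell^n_t$ be the last delivery time of plant $n$ up to time $t$. The profile $g^*$ is (1) with $\hat X^n_t=X^n_{t|\ell^n_t}$. Theorem 3 of [1] states that $g^*$ minimizes $J(g,\bar\Gamma)$ over all profiles. In particular, $\beta(g)\ge1$ for every $g$.

**Theorem 1.** For every instance:

1. The profile $g^*$ minimizes $\sup_{\Gamma\in\mathcal B}\mathcal E(g,\Gamma)$, and the minimum is $\mathcal E^*$.
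2. We have $\beta(g^*)\le1+(N-1)\max_np^n$. In particular, $g^*$ is minimax optimal over $\mathcal A$ when $N=1$.

*Proof.* See Appendix B. ∎

The linear growth in part 2 does occur.

**Example 1.** Let $T=0$ and $p^n=p>0$. Let the states be independent standard Gaussian scalars, and let

$$c_0=\Big(U^0-\sum_{n=1}^NX^n\Big)^2+\sum_{n=1}^N(U^n)^2.$$

Then $J^c=0$ and $\mathcal E^*=Np$. Under $g^*$, the local actions are zero and $U^0$ is the sum of the received states. Suppose now that packet $n$ is lost exactly when $\bar\Gamma^n=0$ and $X^n>0$. The cost of $g^*$ becomes

$$\frac{Np}2+\frac{N(N-1)p^2}{2\pi}.$$

For $N=1000$ and $p=1/2$, halving the loss rate in this way multiplies the cost by about 80.

## IV. Robust Control Strategies

### A. Windowing and clipping

The time $\ell^n_t$ is in general not a stopping time. Whether a packet remains the newest one depends on later losses, and hence on the very disturbances that make up its prediction error. The first delivery after a fixed date is a stopping time, and we base the estimates on it.

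Fix $\delta\in(0,1]$. Let $k^n$ be the least integer $k\ge1$ with $(p^n)^k\le\delta$, or $\infty$ if there is none. The *window* of plant $n$ at time $t$ is $[a^n_t,t]$, where $a^n_t=t-k^n+1$. Define

$$\tau^n_t=\begin{cases}\text{the earliest delivery time in the window},&\text{if there is one},\\ \ell^n_t,&\text{otherwise}.\end{cases}$$

The strategies start from the prediction based on $\tau^n_t$ and move toward the one based on $\ell^n_t$, as far as the total correction allows. Put

$$d^n_t=M^n_t\big(X^n_{t|\ell^n_t}-X^n_{t|\tau^n_t}\big),\qquad D_t=\sum_nd^n_t,\qquad \sigma_t^2=v_t+\sum_n\|d^n_t\|^2,$$

where

$$v_t=\sum_n\ \sum_{0\le s\le t,\ s>a^n_t}\mathbb E\|M^n_t\Phi^n_{t,s}\xi^n_s\|^2$$

is computed offline. For $L\ge0$, let $\lambda_t=\min\{1,L\sigma_t/\|D_t\|\}$, with $\lambda_t=0$ if $D_t=0$. The profile $g^{\delta,L}$ is (1) with

$$\hat X^n_t=(1-\lambda_t)X^n_{t|\tau^n_t}+\lambda_tX^n_{t|\ell^n_t}.\tag{4}$$

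The profile $g^{\delta,0}$ is linear. Like $g^*$, it uses no noise statistics other than the initial means.

**Theorem 2.** For every instance, every $\delta\in(0,1]$ and every $L\ge0$,

$$\beta(g^{\delta,L})\le\frac{2(1+\sqrt5L)^2}{\delta}+2N\delta+2,\qquad 
\alpha(g^{\delta,L})\le\frac{\min\{1,\,8e^{-L^2/2}\}}{\delta}.$$

In particular, $\delta=N^{-1/2}$ and $L=0$ give a factor of at most $4\sqrt N+2$.

*Proof.* See Appendix C. ∎

### B. The optimal trade-off

Together with $g^*$, these strategies solve Problem 1 up to constants.

**Theorem 3.** For all $N\ge1$ and $\eta\in[0,\infty]$, with absolute implied constants,

$$\beta_N(\eta)\asymp\min\Big\{N,\ \sqrt{N\log\big(e+\sqrt N/\eta\big)}\Big\},\qquad 
\beta^{\rm lin}_N(\eta)\asymp\sqrt N+\frac N{1+\eta}.$$

Moreover,

$$\frac{\sqrt N}{33}\le\beta_N(\infty)\le\beta_N^{\rm lin}(\infty)\le4\sqrt N+2.$$

*Proof.* See Appendix D. ∎

**Remark 2.** The upper bounds allow each link to depend on the histories of all plants. The lower bounds use only Example 1, where each loss depends on the sign of the state being sent. Since $J^c=0$ there, they also hold for the ratio of total costs.

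The proof of the lower bounds lets $p$ depend on $N$. For the $\sqrt N$ law this is not essential.

**Proposition 1.** For each $p\in(0,1)$ there is $c_p>0$ with the following property. For every $N\ge2$, some instance with $p^1=\dots=p^N=p$ has $\beta(g)\ge c_p\sqrt N$ for all $g$.

*Proof.* See Appendix E. ∎

### C. Special case: identical time-invariant plants

We now fix the plant and the loss bound, and let only $N$ grow. The remote controller has one input $U^{0n}_t$ for each plant, and

$$X^n_{t+1}=\bar AX^n_t+\bar B^1U^n_t+\bar B^0U^{0n}_t+W^n_t,$$

$$c_t=\Big\|\sum_nX^n_t\Big\|^2+\sum_n\big(\|X^n_t\|^2+\|U^n_t\|^2+\|U^{0n}_t\|^2\big).$$

The vectors $X^n_0,W^n_t$ are independent standard Gaussians in $\mathbb R^{d_X}$, and $p^n=p\in(0,1)$. For a class $\mathcal C$ of link processes, the minimax average cost per plant is

$$V_N(\mathcal C)=\inf_g\ \sup_{\Gamma\in\mathcal C}\ \limsup_{T\to\infty}\frac{1}{N(T+1)}\,\mathbb E\sum_{t=0}^Tc_t.$$

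Let $A_u$ be the uncontrollable block in the Kalman decomposition of $(\bar A,\bar B^1)$. Let $\rho$ be its spectral radius, with $\rho=0$ if the pair is controllable. When $\rho\ge1$, let $q$ be the size of the largest Jordan block of $A_u$ whose eigenvalue has modulus $\rho$.

**Theorem 4.** In this model, suppose that $(\bar A,[\bar B^0\ \bar B^1])$ is stabilizable and $p\rho^2<1$. Then, for $N\ge2$, we have $V_N(\mathcal B)\asymp1$ and

$$V_N(\mathcal A)\asymp\begin{cases}1,&\rho<1,\\ (\log N)^{2q-1},&\rho=1,\\ N^{\log\rho/\log(1/p)}\,(\log N)^{2q-2},&\rho>1.\end{cases}\tag{5}$$

The implied constants depend only on $\bar A,\bar B^0,\bar B^1$ and $p$. Linear window strategies attain the upper bound in (5). The lower bound holds for a single link process, even if its law is known to the controllers and every packet carries its sender's entire history.

*Proof.* See Appendix E. ∎

The condition $p\rho^2<1$ is the one found in [2] for finite average cost under independent losses. The exponent in (5) increases to $1/2$ as $p$ approaches that threshold.

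## V. Discussion

### A. Source of the degradation

Neither state dependence nor uncertainty is harmful alone. Theorem 1 covers unknown blind links, including ones whose extra deliveries are correlated across plants and time. Suppose instead that $\Gamma$ is admissible and that the pairs $(\xi^n,\Gamma^n)$ are independent across plants, with known laws. Add to each prediction $X^n_{t|\ell^n_t}$ the mean of its error. The summands inside the norm in (3) are then independent and centered, so Claim 1 in Appendix A bounds the excess by $\mathcal E^*$.

Our lower bounds use a bias that is shared by many plants and that the controllers cannot identify reliably. In Theorem 4, such a bias hides a fixed fraction of the variance of an aggregate disturbance for about $\log N/(2\log(1/p))$ steps. This is also the window length that attains the upper bound.

### B. Structure of the controllers

The profiles $g^{\delta,L}$ use the same gains and uplink packets as [1]. As in [1], the remote controller can send to $C^n$ only $\hat X^n_t$ and its block of $K_t\hat X_t$. The local controllers then need no modification. The remote controller stores at most $k^n$ predictions for plant $n$ and computes one scalar $\lambda_t$ for the whole network. By Theorem 3, this scalar nonlinearity improves the worst-case factor at a fixed positive premium from order $N$ to order $\sqrt{N\log N}$.

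## VI. Conclusion

With many plants, an upper bound on the loss probabilities does not guarantee the cost computed for independent losses. In the worst case over finite-horizon problems, the unavoidable factor in the excess cost is of order $\sqrt N$. Using the oldest packet in a window attains this order, and clipping attains the optimal trade-off with performance on blind links. These results identify orders of magnitude. We have not determined the best constants, or an exactly minimax strategy for a general instance.

## Appendix A: Preliminary Results

Fix a time $t$, a number $\delta\in(0,1]$ and an admissible $\Gamma$. We drop the subscript $t$ from $\ell^n_t,\tau^n_t,a^n_t$. All sums over $s$ are restricted to $0\le s\le t$.

Let $\zeta^n_s$ be the image of $\xi^n_s$ under a deterministic linear map into a common Euclidean space. Define

$$m^n_s=\mathbb E\|\zeta^n_s\|^2,\qquad I^n_s=\mathbf 1\{\bar\Gamma^n_s=\dots=\bar\Gamma^n_t=0\},\qquad f^n=\sum_{s>\ell^n}\zeta^n_s.$$

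**Claim 1.** For every $n$ and every deterministic set $\mathcal S\subseteq\{0,\dots,t\}$,

$$\mathbb E\Big[\Big\|\sum_{s\in\mathcal S,\ s>\ell^n}\zeta^n_s\Big\|^2\ \Big|\ \omega\Big]\le\sum_{s\in\mathcal S}I^n_sm^n_s.$$

*Proof.* Put $Y_{-1}=0$ and $Y_s=(1-\Gamma^n_s)(Y_{s-1}+\mathbf 1\{s\in\mathcal S\}\zeta^n_s)$. The sum in question is $Y_t$. The vector $Y_{s-1}$ is $\mathcal F_{s-1}$-measurable, while $\zeta^n_s$ is centered and independent of $\mathcal F_{s-1}$. Since $1-\Gamma^n_s\le1-\bar\Gamma^n_s$,

$$\mathbb E[\|Y_s\|^2\mid\omega]\le(1-\bar\Gamma^n_s)\big(\mathbb E[\|Y_{s-1}\|^2\mid\omega]+\mathbf 1\{s\in\mathcal S\}m^n_s\big).$$

Iterating this inequality proves the claim. ∎

**Claim 2.** Define

$$r^n=\sum_s\mathbf 1\{\text{plant }n\text{ has a delivery in }[a^n,s-1]\}\,\zeta^n_s,\qquad o^n=\mathbf 1\{\ell^n<a^n\}f^n.$$

Then $\sum_{s>\tau^n}\zeta^n_s=r^n+o^n$, and

$$\mathbb E\Big\|\sum_nr^n\Big\|^2=\sum_n\mathbb E\|r^n\|^2\le\sum_n\sum_{s>a^n}m^n_s,\tag{6}$$

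$$\mathbb E\Big\|\sum_no^n\Big\|^2\le\big(1+(N-1)\delta\big)\sum_{n,s}\min\{\delta,(p^n)^{t-s+1}\}\,m^n_s.\tag{7}$$

*Proof.* If the window contains a delivery, then $o^n=0$ and the indicator in $r^n$ equals $\mathbf 1\{s>\tau^n\}$. Otherwise $r^n=0$, $\tau^n=\ell^n$ and $o^n=f^n$. This proves the decomposition.

The indicator multiplying $\zeta^n_s$ in $r^n$ is $\mathcal F_{s-1}$-measurable and vanishes for $s\le a^n$. Given $\mathcal F_{s-1}$, the vectors $\zeta^1_s,\dots,\zeta^N_s$ are independent and centered. Hence terms with distinct indices $(n,s)$ are orthogonal in $L^2$, which gives (6).

For (7), let $O^n=I^n_{a^n}$ if $a^n\ge0$, and $O^n=0$ otherwise. Then $\mathbb EO^n\le\delta$ and $\|o^n\|\le O^n\|f^n\|$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_no^n\Big\|^2\le\sum_n\Big(1+\sum_{j\ne n}O^j\Big)O^n\|f^n\|^2.$$

Condition on $\omega$ and apply Claim 1 to $f^n$. For $j\ne n$, the variable $O^j$ is independent of $O^nI^n_s$. Finally, $\mathbb E[O^nI^n_s]\le\min\{\delta,(p^n)^{t-s+1}\}$. ∎

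The next claim uses a standard symmetrization argument (compare [18]) and the following case of [17, Theorem 3.5]. For vectors $z^n$ in a Euclidean space, independent fair signs $\epsilon^n$, and $x\ge0$,

$$\mathbb P\Big(\Big\|\sum_n\epsilon^nz^n\Big\|>x\Big(\sum_n\|z^n\|^2\Big)^{1/2}\Big)\le2e^{-x^2/2}.\tag{8}$$

**Claim 3.** Let $d^1,\dots,d^N$ be independent centered random vectors with $\sum_n\mathbb E\|d^n\|^2\le v$, and let $\sigma^2=v+\sum_n\|d^n\|^2$. For $L\ge0$,

$$\mathbb E\Big(\Big\|\sum_nd^n\Big\|-L\sigma\Big)_+^2\le\min\{1,8e^{-L^2/2}\}\,v.$$

*Proof.* The bound $v$ follows from orthogonality. For the other bound, let $(d'^n)$ be an independent copy of $(d^n)$, and let $\mathbb E'$ average over this copy. Put $z^n=d^n-d'^n$ and $\tilde\sigma^2=\sum_n\|z^n\|^2$. Jensen's inequality gives $\|\sum_nd^n\|\le\mathbb E'\|\sum_nz^n\|$ and $\mathbb E'\tilde\sigma\le\sigma$. The function $x\mapsto x_+^2$ is convex and nondecreasing, so the left side of the claim is at most

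$$\mathbb E\Big(\Big\|\sum_nz^n\Big\|-L\tilde\sigma\Big)_+^2.$$

The $z^n$ are independent and symmetric, so we may multiply them by independent fair signs. Conditioning on the $z^n$ and using (8) bounds the last expectation by

$$\mathbb E\tilde\sigma^2\int_0^\infty4x\,e^{-(L+x)^2/2}\,dx\le2v\cdot4e^{-L^2/2}.\qquad∎$$

## Appendix B: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* By (1),

$$\Delta_t^{1/2}(U_t-K_tX_t)=\sum_nM^n_t(X^n_t-\hat X^n_t).$$

By induction, $X_t$ and $U_t$ are square-integrable and $\mathcal F_t$-measurable. The noise $W_t$ is centered and independent of $\mathcal F_t$. Completing the square therefore gives

$$\mathbb E\big[c_t+X_{t+1}^\top P_{t+1}X_{t+1}\big]=\mathbb E\big[X_t^\top P_tX_t+W_t^\top P_{t+1}W_t+\|\Delta_t^{1/2}(U_t-K_tX_t)\|^2\big].$$

Sum over $t$ and use $J^c=\mathbb E[X_0^\top P_0X_0]+\sum_t\mathbb E[W_t^\top P_{t+1}W_t]$. ∎

In the rest of this appendix and in Appendix C, take $\zeta^n_s=M^n_t\Phi^n_{t,s}\xi^n_s$. By (2), the estimation errors of $g^*$ and $g^{\delta,L}$ are bounded in norm by $\sum_s\|\Phi^n_{t,s}\xi^n_s\|$, so Lemma 1 applies. For $g^*$, the time-$t$ term of (3) is $\mathbb E\|\sum_nf^n\|^2$. Taking $\Gamma=\bar\Gamma$ yields

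$$\mathcal E^*=\sum_t\mathcal E^*_t,\qquad \mathcal E^*_t=\sum_{n,s}(p^n)^{t-s+1}m^n_s.\tag{9}$$

*Proof of Theorem 1.* If $\Gamma$ is blind, the $f^n$ are independent and centered given $\omega$. Claim 1 then gives $\mathbb E\|\sum_nf^n\|^2\le\mathcal E^*_t$. Hence $\mathcal E(g^*,\Gamma)\le\mathcal E^*$ on $\mathcal B$. No profile does better on $\bar\Gamma\in\mathcal B$, by [1, Theorem 3]. This proves part 1.

For part 2, take $\delta=\max_np^n$, which is positive because $\mathcal E^*>0$. Then $k^n=1$, $r^n=0$ and $o^n=f^n$. The result follows from (7) and (9). ∎

## Appendix C: Proof of Theorem 2

Fix $t$, and drop it from $d^n_t,D_t,\sigma_t,v_t,\lambda_t$. If $a^n<s\le t$, then $1\le t-s+1<k^n$, so $(p^n)^{t-s+1}>\delta$. By (9),

$$v\le\mathcal E^*_t/\delta.\tag{10}$$

By (2), $d^n=\sum_{\tau^n<s\le\ell^n}\zeta^n_s$. By (4), the vector inside the norm in (3) has the two representations

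$$\sum_nr^n+\sum_no^n-\lambda D=\sum_nf^n+(1-\lambda)D.\tag{11}$$

*The factor.* Let $\Gamma$ be admissible. We have

$$d^n=r^n-\mathbf 1\{\ell^n\ge a^n\}\sum_{s>a^n,\ s>\ell^n}\zeta^n_s.$$

Inequality (6) and Claim 1 with $\mathcal S=\{s:s>a^n\}$ give $\sum_n\mathbb E\|d^n\|^2\le4v$. Thus $\mathbb E\sigma^2\le5v$. Also $\|\lambda D\|\le L\sigma$. By (6), (7) and (9), the $L^2$ norm of the left side of (11) is at most

$$(1+\sqrt5L)\sqrt v+\sqrt{(1+N\delta)\mathcal E^*_t}.$$

Square this using $(x+y)^2\le2x^2+2y^2$, apply (10), and sum over $t$. This gives the bound on $\beta$.

*The premium.* Let $\Gamma$ be blind and condition on $\omega$. The times $\tau^n$ and $\ell^n$ are then fixed. The sum $\sum_nf^n$ is centered and depends only on the disturbances $\xi^n_s$ with $s>\ell^n$. The vector $(1-\lambda)D$ depends only on those with $s\le\ell^n$. The two terms on the right of (11) are therefore orthogonal.

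The second moment of the first term is the time-$t$ excess of $g^*$ on the same links. So the time-$t$ excess of $g^{\delta,L}$ exceeds that of $g^*$ by exactly

$$\mathbb E\|(1-\lambda)D\|^2=\mathbb E(\|D\|-L\sigma)_+^2.$$

Given $\omega$, the $d^n$ are independent and centered. They involve only indices $s>a^n$, so their conditional second moments sum to at most $v$. Apply Claim 3 conditionally, use (10), and sum over $t$. ∎

## Appendix D: Proof of Theorem 3

*Upper bounds.* The profile $g^*$ is linear, with premium zero and factor at most $N$. This settles $\eta=0$.

For $\eta>0$, put

$$L=\sqrt{2\log(e+8\sqrt N/\eta)},\qquad \Lambda=1+\sqrt5L.$$

If $\Lambda\le\sqrt N$, Theorem 2 with $\delta=\Lambda/\sqrt N$ gives $\alpha\le8\sqrt Ne^{-L^2/2}\le\eta$ and $\beta\le4\Lambda\sqrt N+2$. If $\Lambda>\sqrt N$, then $g^*$ satisfies the same two bounds. Hence $\beta_N(\eta)\le\min\{N,4\Lambda\sqrt N+2\}$, which has the stated order.

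For linear strategies, use $g^*$ when $\eta<1$. When $\eta\ge1$, use $g^{\delta,0}$ with $\delta=\max\{1/\eta,N^{-1/2}\}$. Its premium is at most $\eta$, and its factor is at most $2\sqrt N+2\max\{N/\eta,\sqrt N\}+2$.

*Lower bounds.* Consider Example 1 with $p=u/\sqrt N$, where $1\le u\le\sqrt N$. Let $g$ be any profile with finite factor $\beta$, and let $\alpha\le\beta$ be its premium. We compare two admissible link processes.

- Under $\mathbb P_0$, packet $n$ is lost when $\bar\Gamma^n=0$ and an independent fair coin shows heads. This process is blind.
- Under $\mathbb P_1$, packet $n$ is lost when $\bar\Gamma^n=0$ and $X^n>0$.

Both lose each packet with probability $p/2$. The likelihood ratio of the observations $Z$ under $\mathbb P_1$ with respect to $\mathbb P_0$ is

$$\psi=\prod_n\big(1-\kappa\Gamma^n\operatorname{sgn}X^n\big),\qquad \kappa=\frac p{2-p}.$$

Under $\mathbb P_0$, the variables $\kappa\Gamma^n\operatorname{sgn}X^n$ are independent and centered, with variance $p^2/(4-2p)\le p^2/2$. Hence $\mathbb E_0\psi^2\le e^{u^2/2}$.

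Let $h=U^0-\sum_n\Gamma^nX^n$, which is a function of $Z$. Under $\mathbb P_0$, the sum of the lost states has conditional mean zero given $Z$. The definition of the premium therefore gives $\mathbb E_0h^2\le\alpha Np$. Consequently,

$$|\mathbb E_1h|=|\mathbb E_0[\psi h]|\le\chi\sqrt{\alpha Np},\qquad \chi=e^{u^2/4}.\tag{12}$$

If $g$ is linear, then $h$ is affine in the received states given $\Gamma$. It is then orthogonal under $\mathbb P_0$ to every term in the expansion of $\psi$ that contains two or more signs. We may replace $\psi$ by $1-\kappa\sum_n\Gamma^n\operatorname{sgn}X^n$, and (12) holds with $\chi=\sqrt{1+u^2/2}$.

Under $\mathbb P_1$, the sum of the lost states has mean $Np/\sqrt{2\pi}$. Thus

$$\sqrt{\beta Np}\ge\Big|\mathbb E_1\Big[\sum_nX^n-U^0\Big]\Big|\ge\frac{Np}{\sqrt{2\pi}}-|\mathbb E_1h|.$$

Combining this with (12) gives

$$\sqrt\beta+\chi\sqrt\alpha\ \ge\ \Big(\frac{u\sqrt N}{2\pi}\Big)^{1/2}.\tag{13}$$

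First take $u=1$ and use $\alpha\le\beta$. Then

$$\beta\ge\frac{\sqrt N}{2\pi(1+e^{1/4})^2}\ge\frac{\sqrt N}{33}.\tag{14}$$

Next put $y=\sqrt N/(8\pi\eta)\in[0,\infty]$. If $y<2$, both orders in the theorem are $O(\sqrt N)$, and (14) suffices. If $y\ge2$, choose

$$u=\min\{\sqrt N,\sqrt{2\log y}\}\ \text{ in the general case},\qquad u=\min\{\sqrt N,y/2\}\ \text{ in the linear case}.$$

In both cases $u\ge1$ and $\chi^2\le uy$. Therefore $\alpha\le\eta$ implies $\chi^2\alpha\le u\sqrt N/(8\pi)$; this is trivial when $\eta=0$. Now (13) gives $\beta\ge u\sqrt N/(8\pi)$. Together with (14), this proves both lower bounds. ∎

## Appendix E: Proofs of Theorem 4 and Proposition 1

Let $N\ge2$, $\delta=N^{-1/2}$ and $k=\lceil\log N/(2\log(1/p))\rceil$, so that $p\delta<p^k\le\delta$. Constants $c,C>0$ depend only on the plant and on $p$. When $\rho\ge1$, the right side of (5) has the same order as

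$$G_N=\sum_{j=0}^{k-1}(j+1)^{2q-2}\rho^{2j}.$$

When $\rho<1$, put $G_N=1$.

### Upper bounds

Choose $K^0,K^1$ so that $A_c=\bar A+\bar B^0K^0+\bar B^1K^1$ has spectral radius less than one. Choose $\tilde K$ so that $F=\bar A+\bar B^1\tilde K$ is nilpotent on the controllable subspace of $(\bar A,\bar B^1)$. Then $F$ and $A_u$ have the same Jordan blocks at nonzero eigenvalues. Hence $\phi_j=\|F^j\|^2$ is summable if $\rho<1$, and $\phi_j\le C(j+1)^{2q-2}\rho^{2j}$ if $\rho\ge1$.

With $e^n_t=X^n_t-\hat X^n_t$, use the actions

$$U^{0n}_t=K^0\hat X^n_t,\qquad U^n_t=K^1\hat X^n_t+\tilde Ke^n_t.$$

Equation (2) holds with $\Phi^n_{t,s}=F^{t-s}$, and

$$X^n_{t+1}=A_cX^n_t+(F-A_c)e^n_t+W^n_t.$$

The sums over $n$ satisfy the same stable recursion, and the actions are fixed linear functions of $(X^n_t,e^n_t)$. The triangle inequality in $L^2$ gives

$$\sup_t\mathbb Ec_t\le C\Big(N+\sup_t\mathbb E\Big\|\sum_ne^n_t\Big\|^2+\sum_n\sup_t\mathbb E\|e^n_t\|^2\Big).\tag{15}$$

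Apply Appendix A with $\zeta^n_s=F^{t-s}\xi^n_s$. For blind links, take $\hat X^n_t=X^n_{t|\ell^n_t}$. The errors of different plants are orthogonal, and Claim 1 bounds their second moments by $\sum_jp^{j+1}\phi_j<\infty$. Thus $V_N(\mathcal B)\le C$.

For admissible links, take $\hat X^n_t=X^n_{t|\tau^n_t}$. Since $1+(N-1)\delta\le2/\delta$ and $p^k\le\delta$, Claim 2 gives

$$\mathbb E\Big\|\sum_ne^n_t\Big\|^2\le6N\sum_{j\ge0}\min\{1,p^{j+1-k}\}\phi_j\le CNG_N.$$

For the last step when $\rho\ge1$, the condition $p\rho^2<1$ bounds the sum over $j\ge k$ by $Ck^{2q-2}\rho^{2k}\le CG_N$. Setting the maps of all other plants to zero in Claim 2 similarly gives $\mathbb E\|e^n_t\|^2\le CG_N$. By (15), $V_N(\mathcal A)\le CG_N$.

### Lower bounds

The latest disturbance is independent of the rest of the state, so $\mathbb E\|X^n_t\|^2\ge d_X$. Hence $V_N(\mathcal A)\ge V_N(\mathcal B)\ge d_X$. It remains to treat $V_N(\mathcal A)$ for $\rho\ge1$.

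Take a matrix $\Pi$ with orthonormal rows such that $\Pi\bar A=A_u\Pi$ and $\Pi\bar B^1=0$. By averaging, some coordinate vector $\mathbf e$ satisfies

$$\sum_{j<k}\|A_u^j\Pi\mathbf e\|^2\ge\frac1{d_X}\sum_{j<k}\|A_u^j\|^2\ge cG_N.\tag{16}$$

Put $\theta^n_s=\operatorname{sgn}(\mathbf e^\top\xi^n_s)$ and $\varepsilon=p^k/2$.

*Step 1: the link process.* Let $\omega$ consist of independent fair signs $b_s$ and independent uniform variables $\Upsilon^n_s$. Put $\bar\Gamma^n_s=\mathbf 1\{\Upsilon^n_s\ge p\}$.

Call $(n,s)$ a *start* if $s=0$ or $\Gamma^n_{s-1}=1$. At a start, set

$$S_0=1,\qquad S_j=p^j-\varepsilon+\varepsilon b_s\theta^n_s\quad(1\le j\le k),\qquad S_{k+1}=0.$$

If the $j\ge0$ packets at times $s,\dots,s+j-1$ were all lost, the next packet is lost exactly when $\Upsilon^n_{s+j}<S_{j+1}/S_j$. Almost surely, either $S_j=p^j$ for all $1\le j\le k$, or $S_j=p^j-p^k$ for all such $j$. In both cases $0\le S_{j+1}\le pS_j$, and a stage with $S_j=0$ is never reached. The process is therefore admissible.

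Let $\nu\in\{0,\dots,k\}$ be the number of consecutive losses beginning at a start $(n,s)$. Given $b$, $\xi$ and the earlier runs, the probability that $\nu=j$ is

$$S_j-S_{j+1}=w_j(1+\kappa_jb_s\theta^n_s),$$

where

$$(w_j,\kappa_j)=\begin{cases}\big(1-p+\varepsilon,\ -\varepsilon/(1-p+\varepsilon)\big),&j=0,\\ (p^j-p^{j+1},\ 0),&0<j<k,\\ (\varepsilon,\ 1),&j=k.\end{cases}$$

*Step 2: conditional independence.* Fix $t\ge k-1$. Let $\mathcal R$ record all starts up to time $t$ and their complete run lengths. Given $b$ and $\xi$, the probability of a record is

$$\prod_{\text{starts }(n,s)}w_\nu(1+\kappa_\nu b_s\theta^n_s).$$

Distinct factors involve distinct disturbances, and $1+\kappa_\nu b_s\theta^n_s$ has mean one under the Gaussian law of $\xi^n_s$. It follows that $\mathcal R$ is independent of $b$. It also follows that, given $\mathcal R$ and $b$, the disturbances up to time $t$ are independent. The density of $\xi^n_s$ relative to the Gaussian law is then $1+\kappa_\nu b_s\theta^n_s$ at a start and $1$ elsewhere. In particular, the blocks $(b_s,\xi^1_s,\dots,\xi^N_s)$, $s\le t$, are independent given $\mathcal R$.

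Call $(n,s)$ *hidden* if it is a start with $\nu=k$ and $t-k+1\le s\le t$. Link $n$ is then down throughout $[s,t]$. Let $N_s$ be the number of hidden pairs at time $s$. Let $\mathcal G$ be generated by $\mathcal R$ and all $\xi^n_s$, $s\le t$, that are not hidden. The blocks remain independent given $\mathcal G$, because the additional conditioning acts on each block separately.

For any strategy profile, $H^0_t$ is $\mathcal G$-measurable. Indeed, a packet delivered from plant $n$ at time $s\le t$ is a function of $H^0_{s-1}$ and $\xi^n_{0:s}$, and none of these disturbances is hidden. The assertion follows by induction on $s$. The same argument applies to packets that carry entire local histories.

*Step 3: the signs remain uncertain.* Fix $s$ with $t-k+1\le s\le t$, and condition on $\mathcal R$. The only revealed disturbances whose law depends on $b_s$ belong to starts at time $s$ with $\nu=0$. There are at most $N$ of them. Their likelihoods under $b_s=\pm1$, relative to the Gaussian law, are $\psi_\pm=\prod(1\pm\kappa_0\theta^n_s)$. Hence

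$$\operatorname{var}(b_s\mid\mathcal G)=\frac{4\psi_+\psi_-}{(\psi_++\psi_-)^2},\qquad \psi_+\psi_-\ge(1-\kappa_0^2)^N.$$

Let $\mathbb E_\circ$ denote expectation under the Gaussian law. The mixture density is $(\psi_++\psi_-)/2$, which has $\mathbb E_\circ$-mean one. By Jensen's inequality,

$$\mathbb E[\operatorname{var}(b_s\mid\mathcal G)\mid\mathcal R]=\mathbb E_\circ\frac{2\psi_+\psi_-}{\psi_++\psi_-}\ge(1-\kappa_0^2)^N\ge e^{-1/(4(1-p)^2)}.$$

The last step uses $1-x\ge e^{-x/(1-x)}$, $\kappa_0^2/(1-\kappa_0^2)\le\varepsilon^2/(1-p)^2$ and $N\varepsilon^2\le1/4$.

Each pair $(n,s)$ is a start with probability at least $1-p$, and a start has $\nu=k$ with probability $\varepsilon$. Thus $\mathbb EN_s\ge(1-p)N\varepsilon\ge p(1-p)\sqrt N/2$. Since $N_s$ is a function of $\mathcal R$,

$$\mathbb E\big[N_s^2\operatorname{var}(b_s\mid\mathcal G)\big]\ge\frac{p^2(1-p)^2}{4}\,e^{-1/(4(1-p)^2)}\,N.\tag{17}$$

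*Step 4: the cost.* Let $Y_s$ be the sum of the hidden disturbances at time $s$. Because $\Pi\bar B^1=0$ and the remote actions are $\mathcal G$-measurable,

$$\Pi\sum_nX^n_t=\sum_{s=t-k+1}^tA_u^{t-s}\Pi Y_s+(\text{a }\mathcal G\text{-measurable vector}).$$

By Step 2, the $Y_s$ are independent given $\mathcal G$, and

$$\mathbb E[Y_s\mid\mathcal G,b_s]=\sqrt{2/\pi}\,b_sN_s\mathbf e.$$

The law of total variance, followed by (17) and (16), gives

$$\mathbb E\Big\|\sum_nX^n_t\Big\|^2\ge\frac2\pi\sum_{s=t-k+1}^t\|A_u^{t-s}\Pi\mathbf e\|^2\ \mathbb E\big[N_s^2\operatorname{var}(b_s\mid\mathcal G)\big]\ge cNG_N.$$

This holds for every strategy profile and every $t\ge k-1$, with the same link process. Hence $V_N(\mathcal A)\ge cG_N$, which completes the proof of Theorem 4. ∎

### Proof of Proposition 1

Take scalar plants with $X^n_{t+1}=X^n_t$, standard Gaussian initial states, and horizon $T=k-1$. Let $c_t=\|U_t\|^2$ for $t<T$, and let $c_T$ be the cost of Example 1. Then $J^c=0$ and $\mathcal E^*=Np^k\le\sqrt N$.

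Use the link process of Step 1 with $\mathbf e=1$. In its definition, replace the disturbances at times $s\ge1$ by auxiliary standard Gaussian variables included in $\omega$. Steps 2 and 3 apply with $t=T$. Since $U^0_T$ is $\mathcal G$-measurable, every profile has cost at least

$$\mathbb E\operatorname{var}(Y_0\mid\mathcal G)\ge\frac2\pi\,\mathbb E\big[N_0^2\operatorname{var}(b_0\mid\mathcal G)\big]\ge c_pN,$$

by (17). Dividing by $\mathcal E^*$ gives $\beta(g)\ge c_p\sqrt N$. ∎
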